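\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Dim}{\mathfrak{D}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tauM}{\widehat\tau_{\mathrm M}}
\newcommand{\tauP}{\widehat\tau_{\mathrm P}}
\title{\textbf{Sharp Sampling Thresholds for\\ Functional Difference-in-Differences}}
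\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy measurements per curve are needed for full-data inference on the functional average treatment effect on the treated. Nie, Ling and Ran (2026) obtain the efficient linear expansion when all $n$ curves are recovered with error $o_p(n^{-1/2})$. For twice differentiable curves, their construction needs $m\gg n^{5/2}\log n$ measurements per curve. We show that the requirement is set by the complexity of the effect. For random observation times and an arbitrary uniformly bounded class of effects, the expansion is attainable in $L^2$ if and only if $m$ diverges faster than the local metric dimension of the class at scale $n^{-1/2}$. The curves may be discontinuous, and second moments suffice. In the supremum norm, the exact requirement for $\beta$-H\"older effects is $m\gg n^{1/(2\beta)}\log n$, for random times and for a common grid. If $m$ diverges more slowly, no estimator has a tight root-$n$ limit throughout the model. Multiplier bands have exact asymptotic coverage and full-data width above the supremum-norm threshold. Under stronger moment and nuisance conditions they remain valid down to one randomly timed measurement per curve.
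\end{abstract}

\section{Introduction}\label{sec:intro}
The effect of a policy on a daily or seasonal profile is a curve, but the data are finitely many noisy readings per unit. A smart meter, for example, may record 48 values a day for each of several thousand households. In planning or analyzing such a study, one needs to know how many readings are enough to proceed as if the curves were fully observed.

Difference-in-differences (DiD) identifies the effect on the treated from a restriction on untreated changes. Covariates can be incorporated by weighting \citep{abadie}, by doubly robust scores \citep{sz}, and by cross-fitted learners \citep{dml}. For functional outcomes, \citet{ecker} and \citet{testa} give simultaneous inference under ignorability. \citet{nlr} treat conditional parallel trends. They derive the efficient influence function and prove a linear expansion and the validity of multiplier bands, provided that every trajectory is reconstructed with error $o_p(n^{-1/2})$. They leave sparse records open. \citet{hs} study multi-period functional DiD based on unadjusted group means, with H\"older paths and kernel smoothing on a common grid.

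Much is known about sampling frequency for an ordinary mean function of smoothness $\beta$. The root-$n$ rate in $L^2$ begins at $m\asymp n^{1/(2\beta)}$ \citep{caiyuan,zhangwang}. For the supremum norm on a common grid, \citet{bhh} identify the order $n^{1/(2\beta)}\log n$, allow rough paths, and prove a central limit theorem. \citet{caihu} construct mean bands from sparse to dense designs, and \citet{wilk} compare two samples observed at different frequencies. For general function classes, \citet{yanyao} and \citet{li} bound the least-squares risk by a multiple of $n^{-1}$ plus an entropy term divided by $nm$. Bounds of this kind give rates. They do not decide when an estimator can match the full-data estimator to first order.

We answer that question for covariate-adjusted functional DiD. Theorems~\ref{thm:hilbert} and~\ref{thm:lower} give a necessary and sufficient condition for the $L^2$ expansion over an arbitrary uniformly bounded class of effects. We know of no such characterization even for a mean function. Theorems~\ref{thm:sup} and~\ref{thm:lower} give the exact condition in the supremum norm for H\"older effects. Its order is that of \citet{bhh}; we attain it with estimated nuisances and asynchronous random times, and show that tightness fails at the boundary itself. For the twice differentiable curves of \citet{nlr}, the requirement falls from $m\gg n^{5/2}\log n$ to $m\gg n^{1/4}\log n$. Theorem~\ref{thm:band} gives valid bands on both sides of the threshold.

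The proofs condition on the unobserved curves. The full-curve estimator then becomes the signal in a regression with $nm$ observations, and it lies within a tight $n^{-1/2}$ perturbation of the effect. We estimate this signal by pairwise comparisons over a net. Tests over nets and metric dimension are due to \citet{lecam} and \citet{birge}. The truncation is that of \citet{catoni}, and the min--max criterion follows \citet{ac}; see \citet{lineykov} for recent minimax results with heavy tails and independent observations.

Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} gives the thresholds, and Section~\ref{sec:bands} treats confidence bands. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}
\subsection{Setup and Notation}
Unit $i$ has covariates $X_i$, a group indicator $D_i$, and jointly measurable curves $Y_{i0},Y_{i1}$ on $[0,1]$ for the two periods. Put $W_i=(Y_{i0},Y_{i1},D_i,X_i)$ and $\Delta Y_i=Y_{i1}-Y_{i0}$. We observe $D_i$, $X_i$, the times $t_{iTj}$, and
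\[
 Z_{iTj}=Y_{iT}(t_{iTj})+\varepsilon_{iTj},\qquad T=0,1,\quad j=1,\ldots,m,
\]
where $m=m_n\geq1$. The times may differ between periods.

Let $\cH=L^2[0,1]$ and $\cC=C[0,1]$, and let $\cE$ stand for either space. We apply the norm $\|\cdot\|_{\cC}=\|\cdot\|_\infty$ to all bounded functions. The H\"older space $C^\beta$ consists of functions whose derivative of order $\lceil\beta\rceil-1$ is H\"older with exponent $\beta-\lceil\beta\rceil+1$, and $\Theta_\beta$ is a ball of positive radius about zero in this space. We write $x_n\gg y_n$ for $x_n/y_n\to\infty$. Constants $C$ do not depend on $n$.

\subsection{Target Estimand and Influence Function}
With potential curves $Y_T^d$, the target is $\tau_0=\E(Y_1^1-Y_1^0\mid D=1)$. Write $p_0=\E D$, $\pi_0(x)=\E(D\mid X=x)$, and $\mu_0(x)=\E(\Delta Y\mid X=x,D=0)$.

\begin{assumption}[Identification]\label{ass:id}
There is no interference, $Y_0=Y_0^0=Y_0^1$, and $Y_1=Y_1^D$. The mean $\E(Y_1^0-Y_0^0\mid X,D)$ does not depend on $D$, and $c_0\leq\pi_0(X)\leq1-c_0$ for some $c_0>0$.
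\end{assumption}

Then $\tau_0=\E\{\Delta Y-\mu_0(X)\mid D=1\}$. The efficient influence function in the nonparametric full-curve model \citep[Proposition~1]{nlr} can be written as
\[
 \phi(W)=\frac{w_{\pi_0}}{p_0}\{\Delta Y-D\tau_0-\mu_0(X)\},\qquad
 w_\pi=D-\frac{(1-D)\pi(X)}{1-\pi(X)}.
\]
An estimator $\widehat\tau$ has the \emph{full-curve expansion} in $\cE$ if
\begin{equation}\label{eq:exp}
 \|\sqrt n(\widehat\tau-\tau_0)-\G_n\phi\|_{\cE}=o_p(1),\qquad
 \G_n\phi=\frac1{\sqrt n}\sum_{i=1}^n\phi(W_i).
\end{equation}
This is the conclusion that \citet[Theorems~1 and~3]{nlr} reach under ultra-dense observation.

\subsection{Cross-fitted Measurement Scores}\label{sec:scores}
Split the units into folds $\cI_1,\ldots,\cI_K$ of sizes $n_k$, and let $\widehat\pi_k,\widehat\mu_k$ be trained outside $\cI_k$. For $i\in\cI_k$, let $\widehat w_i$ be $w_{\widehat\pi_k}$ evaluated at unit $i$. With $\widehat p=n^{-1}\sum_iD_i$, the doubly robust estimator for fully observed curves is
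\[
 \widetilde\tau=\frac1{n\widehat p}\sum_k\sum_{i\in\cI_k}\widehat w_i\{\Delta Y_i-\widehat\mu_k(X_i)\}
 =\frac1{n\widehat p}\sum_i\omega_i(\Delta Y_i-g_i).
\]
It is infeasible here, but the weights $\omega_i$ and offsets $g_i$ are computable for two kinds of fit.
\begin{itemize}[leftmargin=*]
\item \textbf{General fit.} Both learners are arbitrary functions of the observed training records. Set $\omega_i=\widehat w_i$ and $g_i=\widehat\mu_k(X_i)$ for $i\in\cI_k$.
\item \textbf{Response-linear fit.} Here $\widehat\mu_k(x)=\sum_{l\notin\cI_k}\lambda_{kl}(x)\Delta Y_l$, and $\widehat\pi_k$ and $\lambda_{kl}$ use only the training covariates and labels. Set $g_i=0$ and
$\omega_i=\widehat w_i-\sum_{k:\,i\notin\cI_k}\sum_{l\in\cI_k}\widehat w_l\lambda_{ki}(X_l)$.
The function $\widehat\mu_k$ involves the true curves and is never computed.
\end{itemize}
For a test function $h$ and a candidate effect $f$, define
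\[
 S_{ij}(h;f)=h(t_{i1j})\big[\omega_i\{Z_{i1j}-g_i(t_{i1j})\}-D_if(t_{i1j})\big]-h(t_{i0j})\,\omega_iZ_{i0j}.
\]
Both of our estimators are built from these scores.

\subsection{Min--max Estimator}
Let $\Theta$ be a nonempty class of measurable effect curves. It may depend on $n$, provided that $\sup_{f\in\Theta}\|f\|_\infty\leq C$. Call a set $\delta$-separated if its distinct points are more than $\delta$ apart in $\cH$. Let $M(A,\delta)$ be the supremum of the sizes of $\delta$-separated subsets of $A$, and let $B(f,\rho)$ be a closed ball in $\cH$. We use the following version of the metric dimension of \citet{birge}:
\[
 \Dim_\Theta(\delta)=\sup_{u\geq1}\ \sup_{f\in\cH}\ u^{-2}\log M\{\Theta\cap B(f,u\delta),\delta\}\ \leq\ \log M(\Theta,\delta).
\]
Let $\kappa$ be the smallest number in $\{1,\frac12,\frac13,\ldots\}$ such that
\begin{equation}\label{eq:kappa}
 \kappa\geq n^{-1/2}\quad\text{and}\quad\kappa^4m\geq\Dim_\Theta(\kappa/\sqrt n)+1/\kappa.
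\end{equation}
Take a maximal $(\kappa/\sqrt n)$-separated subset $\mathcal N$ of $\Theta$. It is finite by \eqref{eq:kappa}, since $\Theta$ is bounded. Fix a dense sequence $(\zeta_l)$ in $\cH$ with $\|\zeta_l\|_\infty\leq l$, and form the candidates
\[
 \mathcal A=\{f+n^{-1/2}\zeta_l:\ f\in\mathcal N,\ 1\leq l\leq1/\kappa\}.
\]
The perturbations let the candidates follow the sampling error of $\widetilde\tau$, which need not lie in $\Theta$. With $\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, set
\[
 \Gamma(f,f')=\sum_{i,j}\chi\Big\{\kappa S_{ij}\Big(f-f';\frac{f+f'}2\Big)\Big\},\qquad
 \tauM\in\operatorname*{arg\,min}_{f'\in\mathcal A}\ \max_{f\in\mathcal A}\Gamma(f,f').
\]
If no $\kappa$ satisfies \eqref{eq:kappa}, put $\tauM=0$.

\subsection{Piecewise-polynomial Estimator}
Divide $[0,1]$ into $J$ equal cells $Q_1,\ldots,Q_J$ and fix a degree $r$. Let $\bm b(t)$ have entries $(Jt-l+1)^a\1(t\in Q_l)$, for $1\leq l\leq J$ and $0\leq a\leq r$, and let $\cS_J$ be their span. Define
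\begin{gather*}
 \bm z_i=\frac Jm\sum_j\{\bm b(t_{i1j})Z_{i1j}-\bm b(t_{i0j})Z_{i0j}\},\qquad
 \bm d_i(f)=\frac Jm\sum_j\bm b(t_{i1j})f(t_{i1j}),\\
 \widehat G=\frac J{nm}\sum_{i,j}D_i\,\bm b(t_{i1j})\bm b(t_{i1j})^\top.
\end{gather*}
For $i\in\cI_k$, put $\bm v_i=\widehat w_i\{\bm z_i-\bm d_i(g_i)\}$ for a general fit and $\bm v_i=\widehat w_i\{\bm z_i-\sum_{l\notin\cI_k}\lambda_{kl}(X_i)\bm z_l\}$ for a response-linear fit. Given a bounded pilot $\check\tau$, which may be zero or depend on all the data, set
\begin{equation}\label{eq:tauP}
 \tauP=\check\tau+\bm b^\top\widehat G^{-1}\frac1n\sum_i\{\bm v_i-D_i\bm d_i(\check\tau)\}.
\end{equation}
This is the element of $\check\tau+\cS_J$ that solves $\sum_{i,j}S_{ij}(h;\tauP)=0$ for all $h\in\cS_J$. The matrix $\widehat G$ is block diagonal, and under the assumptions below it is invertible with probability tending to one.

\section{Asymptotic Theory}\label{sec:theory}
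\subsection{Preliminaries}
Let $\|\cdot\|_2$ be the $L^2(P_X)$ norm, with fitted functions held fixed. For a function space $\mathcal V$, write $\|\delta\|_{2,\mathcal V}$ for the $L^2(P_X)$ norm of $\|\delta(X)\|_{\mathcal V}$. Put $\delta_k=\widehat\mu_k-\mu_0$ and
\[
 a_n=\max_k\|\widehat\pi_k-\pi_0\|_2,\quad
 b_{n,\cH}=\max_k\sup_{\|f\|_{\cH}\leq1}\|\langle f,\delta_k\rangle\|_2,\quad
 b_{n,\cC}=\max_k\sup_t\|\delta_k(\cdot)(t)\|_2.
\]
Thus $b_{n,\cE}\leq\max_k\|\delta_k\|_{2,\cE}$. The approximation error for \eqref{eq:tauP} is
\[
 e_n=\inf_{f\in\cS_J}\|\tau_0-\check\tau-f\|_\infty.
\]
If $\check\tau=0$, $\tau_0\in\Theta_\beta$, and $r+1\geq\beta$, Taylor's theorem gives $e_n\leq CJ^{-\beta}$.

\subsection{Assumptions}
\begin{assumption}[Sampling and moments]\label{ass:mom}
The units, together with their times and errors, are i.i.d. The effect $\tau_0$ may vary with $n$, subject to $\|\tau_0\|_\infty\leq C$, while the law of $(Y_0,Y_1-D\tau_0,D,X)$ is fixed. A measurable function $F$ of this vector satisfies $\|Y_0\|_\infty+\|Y_1-D\tau_0\|_\infty\leq F$ and $\E F^2<\infty$.
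\end{assumption}
The law of $\phi$ is then fixed, and $\E\|\phi\|_\infty^2<\infty$ by overlap and Jensen's inequality. Letting $\tau_0$ vary makes the conclusions uniform over the effect class. When the two periods share their times, $Y_0$ cancels from all scores and $F$ need only bound $\Delta Y-D\tau_0$.

\begin{assumption}[Observation design]\label{ass:des}
Given $W_i$, the vectors $(t_{i0j},t_{i1j},\varepsilon_{i0j},\varepsilon_{i1j})$ are independent over $j$. Given $(W_i,t_{i0j},t_{i1j})$, each $\varepsilon_{iTj}$ has mean zero and variance at most $C$. For $T=0,1$,
\[
 \frac1m\sum_jP(t_{iTj}\in\cdot\mid W_i)=\nu,
\]
where $\nu=\nu_n$ is nonrandom and may be unknown. The design is either \emph{diffuse}, meaning that $\nu$ has a density with values in $[1/C,C]$, or the \emph{grid} $t_{iTj}=(j-1/2)/m$.
\end{assumption}
Diffuse designs include i.i.d.\ times and uniformly jittered grids.

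\begin{assumption}[Cross-fitting]\label{ass:cf}
The folds are nonrandom, $K$ is fixed, and $\liminf n_k/n>0$. The fitted propensities take values in $[c,1-c]$ for some $c\in(0,c_0)$. A general fit has $\max_k\|\widehat\mu_k\|_{2,\cC}=O_p(1)$. A response-linear fit has $\max_k\max_{i\notin\cI_k}\sum_{l\in\cI_k}|\lambda_{ki}(X_l)|=O_p(1)$.
\end{assumption}

\begin{assumption}[Nuisance rates in $\cE$]\label{ass:rate}
We have $a_n=o_p(1)$ and $a_nb_{n,\cE}=o_p(n^{-1/2})$. If $\cE=\cH$, then $\max_k\|\delta_k\|_{2,\cH}=o_p(1)$. If $\cE=\cC$, then $b_{n,\cC}=o_p(1)$, $\max_k\|\delta_k\|_{2,C^\gamma}=O_p(1)$ for some $\gamma\in(0,1]$, and $\phi$ satisfies the central limit theorem in $\cC$.
\end{assumption}
Assumptions~4 and~5 of \citet{nlr} imply the $\cH$ version, for both their full-curve and their implemented fits. Their Sobolev Assumption~6 implies the $\cC$ version with $\gamma=1/2$. Our conditions involve no derivatives of the curves and permit Brownian paths.

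\begin{remark}[Sufficient learners]
Proposition~\ref{prop:learn} in the Appendix verifies Assumptions~\ref{ass:cf} and~\ref{ass:rate} for a bin learner of the type used by \citet{nlr}. As a response-linear fit it places no condition on $m$. For $\cE=\cH$ it also needs no regularity in $t$.
\end{remark}

\subsection{Asymptotic Linearity}
We first treat the infeasible estimator, by a refinement of the usual cross-fitting argument.

\begin{proposition}[Fully observed curves]\label{prop:latent}
Under Assumptions~\ref{ass:id}, \ref{ass:mom}, \ref{ass:cf} and~\ref{ass:rate}, $\widetilde\tau$ satisfies \eqref{eq:exp} in $\cE$.
\end{proposition}

\begin{theorem}[Hilbert-space expansion over an arbitrary class]\label{thm:hilbert}
Let Assumptions~\ref{ass:id}--\ref{ass:rate} hold with $\cE=\cH$ and a diffuse design, and let $\tau_0\in\Theta$. Suppose that
\begin{equation}\label{eq:cond}
 m\to\infty\qquad\text{and}\qquad\Dim_\Theta(\epsilon/\sqrt n)=o(m)\quad\text{for every }\epsilon>0.
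\end{equation}
Then $\tauM$ satisfies \eqref{eq:exp} in $\cH$. In particular, $\sqrt n(\tauM-\tau_0)$ converges weakly in $\cH$ to the centered Gaussian element with the full-curve efficient covariance $f\mapsto\E\{\langle\phi,f\rangle\phi\}$.
\end{theorem}
Only the average effect has to belong to $\Theta$. Baselines, trends, and individual effects may be far more irregular.

\subsection{Continuous-domain Convergence}
\begin{assumption}[Resolution and error tails]\label{ass:res}
We have $J\to\infty$, $\log J=O(\log n)$, and $J/m=O(n^{1-\eta})$ for some $\eta\in(0,1)$. On the grid, $J=o(m)$. For all integers $q\geq1$, $\E(|\varepsilon_{iTj}|^q\mid W_i,t_{i0j},t_{i1j})\leq q!\,C^q$.
\end{assumption}

\begin{theorem}[Uniform expansion]\label{thm:sup}
Let Assumptions~\ref{ass:id}--\ref{ass:res} hold with $\cE=\cC$, and let $e_n=o_p(n^{-1/2})$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
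\item If $J=o(m)$, then $\tauP$ satisfies \eqref{eq:exp} in $\cH$.
\item If $J\log J=o(m)$, then $\tauP$ satisfies \eqref{eq:exp} in the supremum norm. Hence $\sqrt n(\tauP-\tau_0)$ converges weakly in that norm to the continuous centered Gaussian process $\mathbb Z$ with kernel $\E\{\phi(s)\phi(t)\}$.
\end{enumerate}
\end{theorem}

On the grid, with a response-linear fit and $\check\tau=0$, the estimator $\tauP$ is that of \citet{nlr} applied to least-squares reconstructions in $\cS_J$. Theorem~\ref{thm:sup} thus also covers their procedure when the reconstruction errors are much larger than $n^{-1/2}$.

\subsection{Necessity and Sharp Thresholds}
Fix a design allowed by Assumption~\ref{ass:des}, with times independent of all other variables. For $\varsigma>0$, let $\cM_\varsigma$ be the model
\[
 Y_0=0,\qquad Y_1(t)=D\tau_0(t)+U,\qquad D\sim\operatorname{Bernoulli}(1/2),\quad U\sim N(0,1),\quad\varepsilon_{iTj}\sim N(0,\varsigma^2),
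\]
in which $X$, $D$, $U$, and the errors are independent. All the distributional and nuisance conditions above hold with $\widehat\pi_k=1/2$ and $\widehat\mu_k=0$.

Call an estimator $\widehat\tau$ \emph{root-$n$ tight} in $\cE$ over $\Theta$ if, for every sequence of effects in $\Theta$ and every $\epsilon>0$, some finite $\mathcal K\subset\cE$ satisfies
\[
 \liminf_nP\Big\{\min_{g\in\mathcal K}\|\sqrt n(\widehat\tau-\tau_0)-g\|_{\cE}\leq\epsilon\Big\}\geq1-\epsilon.
\]
This holds whenever $\sqrt n(\widehat\tau-\tau_0)$ has a weak limit in $\cE$ along each such sequence, whether or not the limit is efficient.

\begin{theorem}[Necessary sampling frequency]\label{thm:lower}
Consider arbitrary estimators in $\cM_\varsigma$, which may depend on $\varsigma$ and on the design.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If an estimator satisfies \eqref{eq:exp} in $\cH$ along some sequence of effects, then $m\to\infty$.
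\item Let the design be diffuse and $m\to\infty$. If for every $\varsigma$ some estimator is root-$n$ tight in $\cH$ over $\Theta$, then \eqref{eq:cond} holds. For convex $\Theta$, one value of $\varsigma$ is enough.
\item For either design and any one $\varsigma$, root-$n$ tightness over $\Theta_\beta$ requires $m\gg n^{1/(2\beta)}$ in $\cH$ and $m\gg n^{1/(2\beta)}\log n$ in $\cC$.
\end{enumerate}
\end{theorem}

Say that \eqref{eq:exp} is \emph{attainable over $\Theta$} if one procedure satisfies it for all laws and fits that obey the assumptions and have effects in $\Theta$.

\begin{corollary}[Sharp thresholds]\label{cor:sharp}
Under Assumptions~\ref{ass:id}--\ref{ass:rate} with a diffuse design, \eqref{eq:exp} is attainable in $\cH$ over $\Theta$ if and only if \eqref{eq:cond} holds. Each condition in Table~\ref{tab:thr} is necessary and sufficient for attainability.
\end{corollary}

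\begin{table}[ht]
\centering\small
\caption{Measurements per curve needed for the full-curve expansion. The last three rows use Assumption~\ref{ass:rate} with $\cE=\cC$ and the error tails of Assumption~\ref{ass:res}.}\label{tab:thr}
\smallskip
\begin{tabular}{llll}
\toprule
Effect class & Design & Space & Condition\\
\midrule
Monotone functions with $|f|\leq1$ & diffuse & $\cH$ & $m\gg n^{1/2}$\\
Convex functions with $|f|\leq1$ & diffuse & $\cH$ & $m\gg n^{1/4}$\\
Windows $a\1_{[s,t)}$, with $|a|\leq1$ and $s,t$ unknown & diffuse & $\cH$ & $m\gg\log n$\\
Ball in a fixed finite-dimensional subspace of $\cC$ & either & $\cH$ or $\cC$ & $m\to\infty$\\
H\"older ball $\Theta_\beta$ & either & $\cH$ & $m\gg n^{1/(2\beta)}$\\
H\"older ball $\Theta_\beta$ & either & $\cC$ & $m\gg n^{1/(2\beta)}\log n$\\
\bottomrule
\end{tabular}
\end{table}

Proposition~2 of \citet{nlr} requires $m\gg n\log n$ for curves in a fixed span and $m\gg n^{5/2}\log n$ for twice differentiable curves. A better reconstruction method cannot close these gaps. The proof of Theorem~\ref{thm:lower}(i) shows that recovering even one curve in $\cM_\varsigma$ with error $o_p(n^{-1/2})$ requires $m\gg n$.

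\section{Inference and Confidence Bands}\label{sec:bands}
\subsection{Estimated Influence Contributions}
Define
\[
 \widehat\phi_i=\bm b^\top\widehat G^{-1}\{\bm v_i-D_i\bm d_i(\tauP)\},\qquad
 \widehat\sigma^2(t)=\frac1n\sum_i\widehat\phi_i(t)^2,\qquad
 \G_n^*=\frac1{\sqrt n}\sum_i\xi_i\widehat\phi_i,
\]
where the $\xi_i$ are i.i.d.\ $N(0,1)$ and independent of the data. The contributions sum to zero. They contain both the variation between units and the measurement variation, whose combined order is
\[
 s_n^2=1+J/m.
\]
Let $\widehat c$ be the empirical $(1-\alpha)$ quantile of $B_n\to\infty$ draws of $T_n^*=\|\G_n^*/\widehat\sigma\|_\infty$.

\subsection{Simultaneous Confidence Bands}
Below the threshold, Theorem~\ref{thm:lower} rules out an argument based on a root-$n$ limit process. We use high-dimensional Gaussian approximation \citep{cck17} instead.

\begin{assumption}[Arbitrary sampling frequency]\label{ass:sparse}
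A general fit is used, with $\max_k\sup_x\|\widehat\mu_k(x)\|_\infty=O_p(1)$. The paths of $\phi$ are continuous, $F$ has moments of all orders, and $\E(F^2\mid X,D=0)\leq C$. The covariance matrix of $(\varepsilon_{i0j},\varepsilon_{i1j})$ given $(W_i,t_{i0j},t_{i1j})$ has eigenvalues at least $1/C$. Finally,
\[
 (a_n+b_{n,\cC})\log n=o_p(1),\qquad\sqrt{n\log n}\,(a_nb_{n,\cC}+e_n)=o_p(s_n).
\]
\end{assumption}

\begin{theorem}[Bands from sparse to dense observation]\label{thm:band}
Let $\alpha\in(0,1)$ and $\inf_t\sigma(t)>0$, where $\sigma^2(t)=\E\phi(t)^2$. Suppose that either
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the conditions of Theorem~\ref{thm:sup}(ii) hold, or
\item Assumptions~\ref{ass:id}--\ref{ass:cf}, \ref{ass:res} and~\ref{ass:sparse} hold.
\end{enumerate}
Then
\[
 P\big\{|\tauP(t)-\tau_0(t)|\leq\widehat c\,\widehat\sigma(t)/\sqrt n\ \text{ for all }t\in[0,1]\big\}\longrightarrow1-\alpha.
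\]
The width is uniformly $O_p(n^{-1/2})$ in case (i) and $O_p(s_n\sqrt{\log n/n})$ in case (ii).
\end{theorem}

For example, take a diffuse design, $\tau_0\in\Theta_\beta$, $\check\tau=0$, $r+1\geq\beta$, and any $m$ with $1\leq m\leq n^C$. The choice $J\asymp(nm\log^2n)^{1/(2\beta+1)}$ meets the conditions on $J$ and $e_n$ in case (ii). It gives width
\[
 O_p\Big\{\sqrt{\log n/n}+(nm)^{-\beta/(2\beta+1)}(\log n)^{1/2+1/(2\beta+1)}\Big\}.
\]
Up to logarithms, this is the minimax rate that \citet{caiyuan} obtain for a mean function. Proposition~\ref{prop:learn}(ii) supplies learners that meet the nuisance conditions even when $m=1$.

\section{Discussion}\label{sec:disc}
Full-data inference in functional DiD does not require accurate individual curves. With random times, the $L^2$ expansion is available exactly when the number of measurements diverges and dominates the metric dimension of the effect class at the root-$n$ scale. For H\"older effects, the uniform expansion costs one further logarithm.

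Several limitations remain. The min--max estimator searches a net that can be exponentially large, so its role is to establish the threshold; the piecewise-polynomial estimator is explicit. In the supremum norm we have exact thresholds for H\"older and finite-dimensional classes, but not for arbitrary ones. We assume a square-integrable envelope and a design measure common to all units and both periods. The abstract reconstruction condition of \citet{nlr} does not impose these, and it also yields an expansion in $H^1$, which we do not claim. Informative observation times and finite-sample performance are not studied here.

\appendix
\section*{Appendix: Proofs}
Let $\cF_{-k}$ be generated by the $W_i$, times, and errors of the units outside $\cI_k$. Write $\E_k$ for expectation given $\cF_{-k}$ and $W_1,\ldots,W_n$, and $\E_\xi$ for expectation over the multipliers alone. The symbols $P_n$ and $P$ denote the sample average and the expectation over a new unit. We write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$, $|\cdot|_\infty$ and $|\cdot|_2$ for vector norms, and $\osc(f,\delta)=\sup_{|s-t|\leq\delta}|f(s)-f(t)|$. By Markov's inequality, a nonnegative variable inherits an $O_p$ or $o_p$ bound from its conditional expectation. We apply this one fold at a time, without further comment.

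\subsection*{Auxiliary results}
We use the following published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} For each $l\leq d$, let $(U_{il})_i$ be independent, with $\sum_i\E|U_{il}|^q\leq q!\,va^{q-2}/2$ for all integers $q\geq2$. Then $\E\max_l|\sum_i(U_{il}-\E U_{il})|\leq\sqrt{2v\log(2d)}+a\log(2d)$ \citep[Theorem~2.10 and Corollary~2.6]{blm}.
\item\label{F2} For independent vectors $U_i\in\mathbb R^d$, the same expectation is at most $C\{\sqrt{v\log(2d)}+a\log(2d)\}$, where now $v=\max_l\sum_i\E U_{il}^2$ and $a^2=\E\max_{i,l}U_{il}^2$ \citep[Lemma~8]{cck15}.
\item\label{F3} Let $U_1,\ldots,U_n\in\mathbb R^d$ be i.i.d.\ and centered, with unit variances. Suppose that $\E|U_{il}|^3\leq B$, $\E U_{il}^4\leq B^2$, and $\E|U_i|_\infty^q\leq2B^q$, where $B\geq1$ and $q\geq4$. Uniformly over rectangles, the law of $n^{-1/2}\sum_iU_i$ differs from the centered Gaussian law with the same covariance by at most
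\[
 C_q\big[\{B^2\log^7(dn)/n\}^{1/6}+\{B^2\log^3(dn)/n^{1-2/q}\}^{1/3}\big]
\]
\citep[Proposition~2.1]{cck17}.
\item\label{F4} Let two centered Gaussian vectors in $\mathbb R^d$ have covariance entries differing by at most $\Delta$, and let one have unit variances. The distribution functions of their maximum norms differ by at most $C\Delta^{1/3}\{1\vee\log(2d/\Delta)\}^{2/3}$ \citep[Theorem~2]{cck15}.
\item\label{F5} A bounded separable centered Gaussian process $Z$ with unit variances satisfies $P(|\sup|Z|-x|\leq\epsilon)\leq4\epsilon(1+\E\sup|Z|)$ for all $x$ and all $\epsilon>0$ \citep[Corollary~2.1]{cck14}.
\item\label{F6} If $\E\|\phi\|_\infty^2<\infty$ and $\G_n\phi\Rightarrow\mathbb Z$ in $\cC$, then $\G_n^0=n^{-1/2}\sum_i\xi_i\phi(W_i)$ converges weakly to $\mathbb Z$, both unconditionally and conditionally in probability. Moreover, $\|\G_n^0\|_\infty$ is uniformly integrable \citep[Chapter~10]{lt}. Hence $\lim_{\delta\downarrow0}\limsup_n\E\osc(\G_n^0,\delta)=0$.
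\item\label{F7} For fixed $f_1,\ldots,f_N\in C^\gamma$, $0<\gamma\leq1$, put $Z=N^{-1/2}\sum_i\xi_if_i$ and $\Lambda^2=N^{-1}\sum_i\|f_i\|_{C^\gamma}^2$. The increments of $Z$ have standard deviation at most $\Lambda|s-t|^\gamma$. Gaussian chaining \citep[Section~2.2]{vw} gives $\E\osc(Z,\delta)\leq C\Lambda\delta^{\gamma/2}$ and $\E\|Z\|_\infty^2\leq C\Lambda^2$.
\end{enumerate}

\subsection*{Fully observed curves}
\begin{proof}[Proof of Proposition~\ref{prop:latent}]
Put $\rho_k=w_{\widehat\pi_k}/w_{\pi_0}-1$. This function of $(D,X)$ is bounded, vanishes when $D=1$, and satisfies $P\rho_k^2\leq Ca_n^2$. Since $w_\pi D=D$,
\begin{equation}\label{eq:H}
 w_{\widehat\pi_k}\{\Delta Y-\widehat\mu_k(X)\}-D\tau_0=p_0\phi+H_k,\qquad
 H_k=p_0\rho_k\phi-w_{\widehat\pi_k}\delta_k(X).
\end{equation}
We have $\E(\phi\mid X,D=0)=0$ and $\E(w_\pi\mid X)=(\pi_0-\pi)/(1-\pi)$. Therefore $PH_k=P\{(\widehat\pi_k-\pi_0)\delta_k/(1-\widehat\pi_k)\}$. Take the inner product with a unit vector of $\cH$, or evaluate at a point, and then apply Cauchy--Schwarz. This gives
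\begin{equation}\label{eq:drift}
 \|PH_k\|_{\cE}\leq a_nb_{n,\cE}/c.
\end{equation}

We next show that
\begin{equation}\label{eq:mult}
 \E\Big\{\Big\|n_k^{-1/2}\sum_{i\in\cI_k}\xi_iH_k(W_i)\Big\|_{\cE}\Bigm|\cF_{-k}\Big\}=o_p(1).
\end{equation}
For every $M>0$,
\[
 \varrho_k^2:=P(\rho_k^2\|\phi\|_\infty^2)\leq CM^2a_n^2+C\,\E\{\|\phi\|_\infty^2\1(\|\phi\|_\infty>M)\},
\]
so $\varrho_k=o_p(1)$. In $\cH$, the left side of \eqref{eq:mult} is at most $(P\|H_k\|_{\cH}^2)^{1/2}\leq C(\varrho_k+\|\delta_k\|_{2,\cH})$. In $\cC$, use $\|f\|_\infty\leq\sum_{l=0}^L|f(l/L)|+\osc(f,1/L)$. Apply the contraction principle to remove the bounded factor $\rho_k$ from the oscillation of the first part of $H_k$, and apply \ref{F7} to the second part. The left side of \eqref{eq:mult} is then at most
\[
 C(L+1)(\varrho_k+b_{n,\cC})+C\,\E\osc(\G_{n_k}^0,1/L)+CL^{-\gamma/2}\|\delta_k\|_{2,C^\gamma}.
\]
Letting $n\to\infty$ and then $L\to\infty$ proves \eqref{eq:mult}, by \ref{F6}.

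Symmetrization, \eqref{eq:mult}, and \eqref{eq:drift} give $\|n^{-1/2}\sum_{i\in\cI_k}H_k(W_i)\|_{\cE}=o_p(1)$. Summing \eqref{eq:H} over the units yields $\widehat p\sqrt n(\widetilde\tau-\tau_0)=p_0\G_n\phi+o_p(1)$ in $\cE$. The claim follows because $\widehat p\to_pp_0$ and $\|\G_n\phi\|_{\cE}=O_p(1)$.
\end{proof}

\subsection*{Conditional moments of the scores}
Let $A_i=1+|\omega_i|(1+F_i+\|g_i\|_\infty)$ and $V_n=n^{-1}\sum_iA_i^2$.

\begin{lemma}[Measurement scores]\label{lem:score}
Under Assumptions~\ref{ass:id}--\ref{ass:cf}, $V_n=O_p(1)$. Let $h,f$ be bounded functions that depend only on $W_1,\ldots,W_n$, with $\|f\|_\infty\leq C$. Under $\E_k$, the variables $S_{ij}(h;f)$ with $i\in\cI_k$ and $j\leq m$ are independent, and
\begin{align}
 \frac1m\sum_j\E_kS_{ij}(h;f)&=\langle h,\omega_i(\Delta Y_i-g_i)-D_if\rangle_\nu,\label{eq:mean}\\
 \frac1m\sum_j\E_k|S_{ij}(h;f)|^q&\leq q!\,(CA_i)^q\int|h|^q\,d\nu\label{eq:moment}
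\end{align}
for $q=1,2$. Under Assumption~\ref{ass:res}, \eqref{eq:moment} holds for all integers $q\geq1$. The average of \eqref{eq:mean} over all units is $\widehat p\,\langle h,\widetilde\tau-f\rangle_\nu$.
\end{lemma}
\begin{proof}
Assumption~\ref{ass:cf} gives $\max_i|\omega_i|=O_p(1)$ and $P_n\|g_i\|_\infty^2=O_p(1)$, so $V_n=O_p(1)$. For either kind of fit, $\omega_i$ and $g_i$ are constant under $\E_k$ when $i\in\cI_k$. Only the times and errors of that fold remain random. Independence and \eqref{eq:mean} now follow from Assumption~\ref{ass:des}. For \eqref{eq:moment}, use
\[
 |S_{ij}(h;f)|\leq CA_i\sum_{T=0,1}|h(t_{iTj})|(1+|\varepsilon_{iTj}|),
\]
and integrate first over the errors and then over the times.
\end{proof}

\subsection*{Asymptotic linearity}
\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
By \eqref{eq:cond}, every fixed reciprocal of a positive integer eventually satisfies \eqref{eq:kappa}. Hence $\kappa$ exists for large $n$ and tends to zero. The candidates are uniformly bounded because $\|\zeta_l\|_\infty\leq1/\kappa\leq\sqrt n$.

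Let $f_0$ be a candidate nearest in $\cH$ to $\tau_0+n^{-1/2}\G_n\phi$. It depends only on $W_1,\ldots,W_n$. By maximality of $\mathcal N$ and tightness of $\G_n\phi$ in $\cH$,
\begin{equation}\label{eq:f0}
 \|\sqrt n(f_0-\tau_0)-\G_n\phi\|_{\cH}\leq\kappa+\min_{l\leq1/\kappa}\|\G_n\phi-\zeta_l\|_{\cH}=o_p(1).
\end{equation}
The norms $\|\cdot\|_\nu$ and $\|\cdot\|_{\cH}$ are uniformly equivalent, so Proposition~\ref{prop:latent} gives $n\|\widetilde\tau-f_0\|_\nu^2=o_p(1)$.

For $f\in\mathcal A$, write $S_{ij}^f=S_{ij}\{f-f_0;(f+f_0)/2\}$, and let $\Gamma_k(f)$ be the part of $\Gamma(f,f_0)$ that comes from fold $k$. Since $(1+x+x^2/2)(1-x+x^2/2)\geq1$, we have $e^{\chi(x)}\leq1+x+x^2/2$ for every real $x$. Conditional independence gives
\[
 \E_ke^{\Gamma_k(f)}\leq e^{\Lambda_k(f)},\qquad
 \Lambda_k(f)=\sum_{i\in\cI_k}\sum_j\Big\{\kappa\,\E_kS_{ij}^f+\frac{\kappa^2}2\E_k(S_{ij}^f)^2\Big\}.
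\]
Put $x_f=\kappa^2m(n\|f-f_0\|_{\cH}^2+\kappa^2)$. The conditional probability that $\Gamma_k(f)>\Lambda_k(f)+x_f$ for some $f$ is at most $\sum_fe^{-x_f}$.

To bound this sum, consider for each integer $s\geq1$ the candidates with
\[
 (s-1)\kappa^2\leq n\|f-f_0\|_{\cH}^2<s\kappa^2.
\]
They have $x_f\geq s\kappa^4m$. For a fixed perturbation $\zeta_l$, the corresponding net points are $(\kappa/\sqrt n)$-separated and lie in a ball of radius $\sqrt s\,\kappa/\sqrt n$. There are therefore at most $\kappa^{-1}\exp\{s\Dim_\Theta(\kappa/\sqrt n)\}$ such candidates. By \eqref{eq:kappa},
\[
 \sum_fe^{-x_f}\leq\kappa^{-1}\sum_{s\geq1}e^{-s/\kappa}\longrightarrow0.
\]
With probability tending to one, $\Gamma(f,f_0)\leq\sum_k\Lambda_k(f)+Kx_f$ thus holds for all $f\in\mathcal A$.

Lemma~\ref{lem:score} gives
\begin{align*}
 \frac1{\kappa nm}\sum_k\Lambda_k(f)
 &\leq\widehat p\,\langle f-f_0,\widetilde\tau-f_0\rangle_\nu-\Big(\frac{\widehat p}2-C\kappa V_n\Big)\|f-f_0\|_\nu^2\\
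 &\leq\|\widetilde\tau-f_0\|_\nu^2-\Big(\frac{\widehat p}4-C\kappa V_n\Big)\|f-f_0\|_\nu^2.
\end{align*}
Since $\kappa\to0$ and $V_n=O_p(1)$, with probability tending to one
\begin{equation}\label{eq:compare}
 \frac{\Gamma(f,f_0)}{\kappa m}\leq R_n-\frac{p_0}8\,n\|f-f_0\|_\nu^2\quad\text{for all }f\in\mathcal A,
\end{equation}
where $R_n=n\|\widetilde\tau-f_0\|_\nu^2+K\kappa^3=o_p(1)$. The function $\Gamma$ is antisymmetric. The definition of $\tauM$ and \eqref{eq:compare} therefore imply
\[
 -\Gamma(\tauM,f_0)=\Gamma(f_0,\tauM)\leq\max_f\Gamma(f,\tauM)\leq\max_f\Gamma(f,f_0)\leq\kappa mR_n.
\]
Taking $f=\tauM$ in \eqref{eq:compare} gives $n\|\tauM-f_0\|_\nu^2\leq16R_n/p_0$. Together with \eqref{eq:f0}, this proves \eqref{eq:exp}. The weak limit follows from the Hilbert-space central limit theorem.
\end{proof}

\subsection*{Continuous-domain expansion}
Throughout this subsection, Assumptions~\ref{ass:id}--\ref{ass:cf} and~\ref{ass:res} hold. Define
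\begin{gather*}
 G=J\int\bm b\bm b^\top d\nu,\qquad\bm c(f)=J\int\bm bf\,d\nu,\qquad\bm u_i=\bm v_i-D_i\bm d_i(\tau_0),\\
 \Pi f=\bm b^\top G^{-1}\bm c(f),\qquad\widehat\Pi f=\bm b^\top\widehat G^{-1}P_n\{D_i\bm d_i(f)\}.
\end{gather*}
For large $n$, $\nu(Q_l)\leq C/J$ and the blocks of $G$ have eigenvalues in $[1/C,C]$. For a diffuse design this follows from the density bounds. On the grid, the blocks are Riemann sums with mesh $J/m\to0$ for the Gram matrix of $1,t,\ldots,t^r$. Since the block size is fixed and $\Pi$ reproduces $\cS_J$,
\begin{equation}\label{eq:Pi}
 |\bm c(f)|_\infty+\|\Pi f\|_\infty\leq C\|f\|_\infty,\qquad\|f-\Pi f\|_\infty\leq C\osc(f,1/J).
\end{equation}

Given $W_1,\ldots,W_n$, the matrix $\widehat G$ has mean $\widehat pG$. Each entry is a sum of independent terms bounded by $J/(nm)$, whose second moments sum to at most $CJ/(nm)$. By \ref{F1}, the largest entry of $\widehat G-p_0G$ in absolute value is $O_p(n^{-\eta/4})$. Hence, in the operator norm induced by either $|\cdot|_\infty$ or $|\cdot|_2$,
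\begin{equation}\label{eq:gram}
 \|\widehat G^{-1}-(p_0G)^{-1}\|=O_p(n^{-\eta/4}).
\end{equation}
Let $N_{il}=(J/m)\sum_j\1(t_{i1j}\in Q_l)$. The entries of $\bm d_i(f)$ for cell $Q_l$ are at most $N_{il}\|f\|_\infty$ in absolute value, and $P_n(D_iN_{il})$ is an entry of $\widehat G$. Thus $\widehat\Pi$ has norm $O_p(1)$ on bounded functions. It also reproduces $\cS_J$. From \eqref{eq:tauP},
\begin{equation}\label{eq:decomp}
 \tauP-\tau_0=\bm b^\top\widehat G^{-1}P_n\bm u_i+(I-\widehat\Pi)(\check\tau-\tau_0),\qquad
 \|(I-\widehat\Pi)(\check\tau-\tau_0)\|_\infty\leq O_p(1)\,e_n.
\end{equation}

\begin{lemma}[Measurement noise]\label{lem:noise}
Let the $\xi_i$ be either the Gaussian multipliers or all equal to one. Write
\[
 \frac1{\sqrt n}\sum_i\xi_i\bm u_i=\bm c(M^\xi)+\bm R^\xi,\qquad
 M^\xi=\frac1{\sqrt n}\sum_k\sum_{i\in\cI_k}\xi_i(p_0\phi+H_k)(W_i).
\]
With $x_n=J\log(2J)/m$, we have $\E_\xi|\bm R^\xi|_\infty=O_p(\sqrt{x_n}+x_n)$ and $J^{-1}\E_\xi|\bm R^\xi|_2^2=O_p(J/m)$.
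\end{lemma}
\begin{proof}
Define $\omega_i^\xi$ as $\omega_i$ with every $\widehat w_l$ replaced by $\xi_l\widehat w_l$. Define $S_{ij}^\xi$ as $S_{ij}$ with $(\omega_i,D_i)$ replaced by $(\omega_i^\xi,\xi_iD_i)$. Rearranging sums gives, for either kind of fit,
\[
 \sum_i\xi_i\bm u_i=\frac Jm\sum_{i,j}S_{ij}^\xi(\bm b;\tau_0),\qquad
 \sum_i\{\omega_i^\xi(\Delta Y_i-g_i)-\xi_iD_i\tau_0\}=\sqrt n\,M^\xi,
\]
where the second identity uses \eqref{eq:H}. Given $\xi$, the proof of Lemma~\ref{lem:score} applies with $A_i^\xi=|\xi_i|+|\omega_i^\xi|(1+F_i+\|g_i\|_\infty)$. Hence
\[
 \bm R^\xi=\frac J{m\sqrt n}\sum_k\sum_{i\in\cI_k}\sum_j\{S_{ij}^\xi(\bm b;\tau_0)-\E_kS_{ij}^\xi(\bm b;\tau_0)\}.
\]
Put $V_k^\xi=n^{-1}\sum_{i\in\cI_k}(A_i^\xi)^2$. Assumption~\ref{ass:cf} gives $\max_i\E_\xi(\omega_i^\xi)^2=O_p(1)$, so $\E_\xi V_k^\xi=O_p(1)$. Each entry $b$ of $\bm b$ has $\int|b|^qd\nu\leq C/J$, and $\max_{i\in\cI_k}A_i^\xi\leq(nV_k^\xi)^{1/2}$. By \eqref{eq:moment}, \ref{F1} applies to fold $k$ with
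\[
 v=CnmV_k^\xi/J,\qquad a=C(nV_k^\xi)^{1/2},\qquad d=(r+1)J.
\]
The maximum norm of that fold's contribution to $\bm R^\xi$ thus has conditional mean at most $C(V_k^\xi)^{1/2}(\sqrt{x_n}+x_n)$. Each of its entries has conditional variance at most $CV_k^\xi J/m$. Averaging over $\xi$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Take $\xi_i=1$ in Lemma~\ref{lem:noise}. By Proposition~\ref{prop:latent}, $M^1=\widehat p\sqrt n(\widetilde\tau-\tau_0)=p_0\G_n\phi+o_p(1)$ uniformly. Tightness in $\cC$ gives $\osc(\G_n\phi,1/J)=o_p(1)$. Combining \eqref{eq:Pi}--\eqref{eq:decomp},
\[
 \big\|\sqrt n(\tauP-\tau_0)-\G_n\phi-\bm b^\top\widehat G^{-1}\bm R^1\big\|_\infty=o_p(1).
\]
The function $\bm b^\top\widehat G^{-1}\bm R^1$ has squared $\cH$ norm at most $O_p(1)J^{-1}|\bm R^1|_2^2=O_p(J/m)$. Its supremum norm is $O_p(\sqrt{x_n}+x_n)$. These two bounds give (i) and (ii).
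\end{proof}

\subsection*{Necessity and sharp thresholds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) In $\cM_\varsigma$, $\phi=2(2D-1)U$. Given the observed data, the $U_i$ are independent and normal with variance $\varsigma^2/(\varsigma^2+m)$. Thus $\int_0^1\G_n\phi$ is conditionally normal with variance $4\varsigma^2/(\varsigma^2+m)$. A statistic can approximate it with error $o_p(1)$ only if $m\to\infty$.

For (ii) and (iii) we use the list-decoding form of Fano's argument. Let $\widehat\tau$ be root-$n$ tight in $\cE$, let $(z_s)$ be dense in $\cE$, and fix $\epsilon>0$. Write $P_f$ for the law of the data when the effect is $f$, and put
\[
 E_{f,N}=\Big\{\min_{s\leq N}\|\sqrt n(\widehat\tau-f)-z_s\|_{\cE}\leq\epsilon/2\Big\}.
\]
There is an $N$ such that $\inf_{f\in\Theta}P_f(E_{f,N})\geq1/2$ for all large $n$. Otherwise, we could choose $n_1<n_2<\cdots$ and an effect at each sample size $n_N$ for which this probability is below $1/2$. Every finite set lies within $\epsilon/4$ of $\{z_1,\ldots,z_N\}$ for large $N$, so that sequence would contradict tightness. Fix such an $N$, which does not depend on $n$.

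Let $f_1,\ldots,f_M\in\Theta$ be more than $\epsilon/\sqrt n$ apart in $\cE$, and let $f_*\in L^2(\nu)$. Each $z_s$ is within $\epsilon/2$ of $\sqrt n(\widehat\tau-f_l)$ for at most one $l$. Hence
\[
 \bar p=\frac1M\sum_lP_{f_l}(E_{f_l,N})\geq\frac12,\qquad
 \bar q=\frac1M\sum_lP_{f_*}(E_{f_l,N})\leq\frac NM.
\]
By data processing and convexity, the average of $\operatorname{KL}(P_{f_l},P_{f_*})$ is at least the divergence between Bernoulli laws with means $\bar p$ and $\bar q$. That divergence is at least $\bar p\log(1/\bar q)-\log2\geq\frac12\log(M/N)-\log2$. Revealing the $U_i$ can only increase divergence, so $\operatorname{KL}(P_f,P_{f_*})\leq nm\|f-f_*\|_\nu^2/(4\varsigma^2)$. For all large $n$, and all such choices of functions,
\begin{equation}\label{eq:fano}
 \log M\leq\log(4N)+\frac{nm}{2\varsigma^2M}\sum_l\|f_l-f_*\|_\nu^2.
\end{equation}

(ii) Apply \eqref{eq:fano} to separated subsets of $\Theta\cap B(f_*,u\epsilon/\sqrt n)$ and divide by $u^2\geq1$. This gives $\Dim_\Theta(\epsilon/\sqrt n)\leq\log(4N)+Cm\epsilon^2/\varsigma^2$, where $C$ depends only on the density bound. Since $m\to\infty$,
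\begin{equation}\label{eq:limsup}
 \limsup_n\Dim_\Theta(\epsilon/\sqrt n)/m\leq C\epsilon^2/\varsigma^2.
\end{equation}
Letting $\varsigma\to\infty$ proves \eqref{eq:cond}. If $\Theta$ is convex, shrinking it toward one of its points maps it into itself and rescales separations and radii equally. Thus $\Dim_\Theta$ is nonincreasing. The left side of \eqref{eq:limsup} is then at most $C\epsilon'^2/\varsigma^2$ for every $\epsilon'\in(0,\epsilon)$, so it is zero.

(iii) Let $\vartheta$ be a smooth function supported in $(0,1)$ with $\|\vartheta\|_{\cH}=3$. Put $L=\lfloor c_1(\sqrt n/\epsilon)^{1/\beta}\rfloor$ and
\[
 f_{\bm a}(t)=\frac\epsilon{\sqrt n}\sum_{l=1}^La_l\,\vartheta(Lt-l+1),\qquad\bm a\in\{0,1\}^L.
\]
The $C^\beta$ norm of $f_{\bm a}$ is at most $C\epsilon L^\beta/\sqrt n$. Hence $f_{\bm a}\in\Theta_\beta$ for a small $c_1>0$ that does not depend on $\epsilon$. We take $f_*=0$.

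For $\cH$, the Varshamov--Gilbert lemma \citep[Lemma~2.9]{tsy} gives, when $L\geq8$, at least $2^{L/8}$ vectors with pairwise Hamming distances at least $L/8$. The corresponding functions are more than $\epsilon/\sqrt n$ apart and have $\|f_{\bm a}\|_\nu^2\leq C\epsilon^2/n$. By \eqref{eq:fano},
\[
 (L/8)\log2\leq\log(4N)+Cm\epsilon^2/\varsigma^2.
\]
For $\cC$, use the $L$ vectors with a single nonzero entry. These functions are at least $3\epsilon/\sqrt n$ apart. Their supports are disjoint, so their squared $\nu$ norms sum to at most $C\epsilon^2/n$. By \eqref{eq:fano},
\[
 \log L\leq\log(4N)+Cm\epsilon^2/(\varsigma^2L).
\]
In the respective cases, the lower limit of $m/n^{1/(2\beta)}$ or of $m/(n^{1/(2\beta)}\log n)$ is therefore at least $\varsigma^2\epsilon^{-2-1/\beta}/C$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The first assertion combines Theorem~\ref{thm:hilbert} with Theorem~\ref{thm:lower}(i)--(ii).

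For $\Theta_\beta$, take $\check\tau=0$, $r+1\geq\beta$, and $J=\lceil\ell_nn^{1/(2\beta)}\rceil$, where $\ell_n\to\infty$ slowly enough. Theorem~\ref{thm:sup} gives sufficiency, and Theorem~\ref{thm:lower}(iii) gives necessity.

Bounded monotone functions satisfy $\log M(\Theta,\delta)\leq C/\delta$ \citep[Theorem~2.7.5]{vw}. Bounded convex functions satisfy $\log M(\Theta,\delta)\leq C\delta^{-1/2}$ for small $\delta$ \citep{gs}. These bounds give sufficiency. The two classes contain $t/2+\Theta_1$ and $t^2/2+\Theta_2$, respectively, for balls of small radius. A known shift can be subtracted from the data, so Theorem~\ref{thm:lower}(iii) gives necessity.

For windows, discretizing the height and the two endpoints gives $M(\Theta,\delta)\leq C\delta^{-5}$ for $\delta\leq1$. The indicators of $\lfloor\delta^{-2}\rfloor$ disjoint intervals of length $\delta^2$ lie in $B(0,\delta)$ and are $\sqrt2\delta$ apart. Thus $\Dim_\Theta(\delta)\asymp\log(1/\delta)$ as $\delta\to0$.

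Finally, let $\tau_0=\bm h^\top\bm\theta_0$, where $\bm h$ is a fixed vector of linearly independent continuous functions, and let $m\to\infty$. Choose the pilot $\check\tau=\bm h^\top\check{\bm\theta}$ to solve $\sum_{i,j}S_{ij}(\bm h;\check\tau)=0$. Then
\[
 \Big\{\frac1{nm}\sum_{i,j}D_i\bm h(t_{i1j})\bm h(t_{i1j})^\top\Big\}(\check{\bm\theta}-\bm\theta_0)=\frac1{nm}\sum_{i,j}S_{ij}(\bm h;\tau_0).
\]
The matrix equals $p_0\int\bm h\bm h^\top d\nu+o_p(1)$, so its inverse is $O_p(1)$. The right side is $O_p(n^{-1/2})$ by Lemma~\ref{lem:score} and Proposition~\ref{prop:latent}. Hence $e_n\leq O_p(n^{-1/2})\max_l\osc(h_l,1/J)=o_p(n^{-1/2})$. Apply Theorem~\ref{thm:sup}(ii) with $J\to\infty$ slowly enough. Necessity is Theorem~\ref{thm:lower}(i).
\end{proof}

\subsection*{Critical values and simultaneous coverage}
\begin{proof}[Proof of Theorem~\ref{thm:band}]
Put $\widehat T_n=\|\sqrt n(\tauP-\tau_0)/\widehat\sigma\|_\infty$. We will find continuous nonrandom distribution functions $\Psi_n$ such that
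\begin{equation}\label{eq:goal}
 \sup_x|P(\widehat T_n\leq x)-\Psi_n(x)|\to0,\qquad
 \sup_x|P_\xi(T_n^*\leq x)-\Psi_n(x)|\to_p0.
\end{equation}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the second statement then also holds for the empirical distribution of the $B_n$ draws. For each small $\epsilon>0$, it follows that $\widehat c$ lies between the $(1-\alpha-\epsilon)$ and $(1-\alpha+\epsilon)$ quantiles of $\Psi_n$ with probability tending to one. The first statement then gives $P(\widehat T_n\leq\widehat c)\to1-\alpha$.

Two bounds are used in both cases. On $\cS_J$, the supremum norm is at most $C$ times the maximum over $r+1$ equally spaced interior nodes in each cell. The Gaussian maximal inequality therefore gives, for $f_1,\ldots,f_n\in\cS_J$,
\begin{equation}\label{eq:gmax}
 \E_\xi\Big\|n^{-1/2}\sum_i\xi_if_i\Big\|_\infty\leq C\sqrt{\log n}\,\|P_nf_i^2\|_\infty^{1/2}.
\end{equation}
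Next, \ref{F1} gives $\max_{i,l}N_{il}=O_p(s_n^2\log n)$, and $\max_lP_n(D_iN_{il})=O_p(1)$. Since $\widehat\phi_i-\bm b^\top\widehat G^{-1}\bm u_i=-D_i\bm b^\top\widehat G^{-1}\bm d_i(\tauP-\tau_0)$, we obtain
\begin{equation}\label{eq:plug}
 \|P_n(\widehat\phi_i-\bm b^\top\widehat G^{-1}\bm u_i)^2\|_\infty\leq O_p(s_n^2\log n)\,\|\tauP-\tau_0\|_\infty^2.
\end{equation}

\medskip\noindent\textit{Case (i).}
Here $s_n\to1$ and $\|\tauP-\tau_0\|_\infty=O_p(n^{-1/2})$. By \eqref{eq:gmax}, \eqref{eq:plug}, and Lemma~\ref{lem:noise},
\[
 \E_\xi\|\G_n^*-\bm b^\top\widehat G^{-1}\bm c(M^\xi)\|_\infty=o_p(1).
\]
Equation~\eqref{eq:mult} gives $\E_\xi\|M^\xi-p_0\G_n^0\|_\infty=o_p(1)$. Using \eqref{eq:Pi}, \eqref{eq:gram}, and \ref{F6}, we conclude that $\E_\xi\|\G_n^*-\G_n^0\|_\infty=o_p(1)$.

The standard deviation of a centered normal variable is $\sqrt{\pi/2}$ times its mean absolute value. Hence $\|\widehat\sigma-(P_n\phi^2)^{1/2}\|_\infty=o_p(1)$. The law of large numbers in $\cC$ then gives $\|\widehat\sigma-\sigma\|_\infty=o_p(1)$. Theorem~\ref{thm:sup} and \ref{F6} now yield \eqref{eq:goal}, with $\Psi_n$ the distribution function of $\|\mathbb Z/\sigma\|_\infty$. This function is continuous by \ref{F5}. It does not depend on $n$, so $\widehat c=O_p(1)$.

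\medskip\noindent\textit{Case (ii), moments.}
Let $\bm u_i^0$ be $\bm u_i$ computed with the true nuisances, and define
\[
 \psi_i=p_0^{-1}\bm b^\top G^{-1}\bm u_i^0,\qquad\sigma_n^2(t)=\E\psi_i(t)^2,\qquad
 \bm r_i=\bm u_i-\bm u_i^0.
\]
The $\psi_i$ are i.i.d.\ with $\E(\psi_i\mid W_i)=\Pi\phi(W_i)$, so they are centered. For $i\in\cI_k$,
\[
 \bm r_i=\rho_k(W_i)\bm u_i^0-\widehat w_i\bm d_i\{\delta_k(X_i)\},\qquad\E_k\bm r_i=\bm c\{H_k(W_i)\}.
\]
The function $\mu_0$ is bounded under Assumption~\ref{ass:sparse}. When treating fold $k$, we condition on $\cF_{-k}$ and restrict to the event that $\widehat\mu_k$ is bounded by a constant. This event has probability arbitrarily close to one.

Any entry $y_i$ of $\bm u_i^0$ or $\bm r_i$ then has the form $(J/m)\sum_jU_j$. The $U_j$ are independent given $W_i$, and $\sum_j\E(|U_j|^q\mid W_i)\leq C_q(1+F_i)^qm/J$ for integers $q\geq1$, by \eqref{eq:moment}. Rosenthal's inequality gives, for integers $q\geq2$,
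\begin{equation}\label{eq:rosenthal}
 \E(|y_i|^q\mid W_i)\leq C_q(1+F_i)^q\{1+(J/m)^{q/2}+(J/m)^{q-1}\}\leq C_q(1+F_i)^qs_n^{2q-2}.
\end{equation}
The same bound holds for $\psi_i(t)$, which combines $r+1$ entries with bounded coefficients.

Since $\E\|\Pi\phi-\phi\|_\infty^2\to0$ by dominated convergence, $\sigma_n^2(t)\geq\E\{\Pi\phi(t)\}^2\geq1/C$ for large $n$. Conditioning on $W_i$ and the times, and using the lower bound on the error covariance, also gives
\[
 \sigma_n^2(t)\geq\frac{J^2}{Cm}\int\{\bm b(t)^\top G^{-1}\bm b(s)\}^2d\nu(s)=\frac J{Cm}\,\bm b(t)^\top G^{-1}\bm b(t).
\]
As $|\bm b(t)|_2\geq1$, we conclude that $\sigma_n(t)\asymp s_n$ uniformly in $t$.

Fix an integer $q\geq8/\eta$ so large that $\{(r+1)nJ\}^{1/q}\leq n^{\eta/8}$ eventually. Let $\bm y_i$ denote $\bm u_i^0$ or $\bm r_i$, and consider one fold. By \eqref{eq:rosenthal}, $\max_i|\bm y_i|_\infty$ has $L^q$ norm at most $Cn^{\eta/8}s_n^2$, and the entries have fourth moments at most $Cs_n^6$. Apply \ref{F2} to the entries and to their products. Since $s_n^2=O(n^{1-\eta})$,
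\begin{align}
 \Big|n^{-1/2}\sum_{i\in\cI_k}(\bm y_i-P\bm y)\Big|_\infty&=O_p\Big\{\max_l(Py_l^2)^{1/2}\sqrt{\log n}+s_nn^{-\eta/4}\Big\},\label{eq:max1}\\
 \max_{l,l'}\Big|n^{-1}\sum_{i\in\cI_k}\{y_{il}y_{il'}-P(y_ly_{l'})\}\Big|&=O_p(s_n^2n^{-\eta/4}).\label{eq:max2}
\end{align}

\medskip\noindent\textit{Case (ii), linearization.}
By \eqref{eq:drift} and \eqref{eq:Pi}, $|P\bm r|_\infty\leq Ca_nb_{n,\cC}$. By \eqref{eq:rosenthal} and the bound on $\E(F^2\mid X,D=0)$, each entry of $\rho_k\bm u^0$ has second moment at most $Cs_n^2a_n^2$. Given $W_i$, an entry of $\bm d_i\{\delta_k(X_i)\}$ for cell $Q_l$ has second moment at most
\[
 \Big\{J\int_{Q_l}|\delta_k(X_i)|\,d\nu\Big\}^2+\frac{J^2}m\int_{Q_l}\delta_k(X_i)^2d\nu\leq Cs_n^2J\int_{Q_l}\delta_k(X_i)^2d\nu.
\]
The expectation of this bound is at most $Cs_n^2b_{n,\cC}^2$. Thus $\max_lPr_l^2\leq Cs_n^2(a_n+b_{n,\cC})^2$. Assumption~\ref{ass:sparse}, \eqref{eq:max1}, and \eqref{eq:max2} now give
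\begin{align*}
 \sqrt n|P_n\bm u_i^0|_\infty&=O_p(s_n\sqrt{\log n}),&\max_lP_n(u_{il}^0)^2&=O_p(s_n^2),\\
 \sqrt n|P_n\bm r_i|_\infty&=o_p(s_n/\sqrt{\log n}),&\max_lP_nr_{il}^2&=o_p(s_n^2/\log^2n).
\end{align*}
Substitution in \eqref{eq:decomp}, with \eqref{eq:gram}, yields
\begin{equation}\label{eq:lin}
 \|\sqrt n(\tauP-\tau_0)-\sqrt nP_n\psi_i\|_\infty=o_p(s_n/\sqrt{\log n}).
\end{equation}
In particular, the right side of \eqref{eq:plug} is $O_p(s_n^4\log^2n/n)$. It follows that
\begin{equation}\label{eq:phihat}
 \|P_n(\widehat\phi_i-\psi_i)^2\|_\infty=o_p(s_n^2/\log^2n),\qquad
 \|\widehat\sigma/\sigma_n-1\|_\infty=o_p(1/\log n).
\end{equation}
The second statement uses the first, the triangle inequality in $L^2(P_n)$, and \eqref{eq:max2}.

\medskip\noindent\textit{Case (ii), Gaussian approximation.}
Let $\mathcal T_n$ consist of the midpoints of $n$ equal subintervals of each cell. For $s,t$ in the same cell and $f\in\cS_J$,
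\[
 |f(s)-f(t)|\leq CJ|s-t|\,\|f\|_\infty,\qquad
 |\sigma_n(s)-\sigma_n(t)|\leq[\E\{\psi_i(s)-\psi_i(t)\}^2]^{1/2}\leq CJ|s-t|s_n.
\]
Hence $\|f/\sigma_n\|_\infty$ exceeds $\max_{\mathcal T_n}|f/\sigma_n|$ by at most $C\|f\|_\infty/(ns_n)$. Set $\bm x_i=\{\psi_i(t)/\sigma_n(t)\}_{t\in\mathcal T_n}$. By \eqref{eq:gmax}, \eqref{eq:lin}, and \eqref{eq:phihat},
\begin{equation}\label{eq:couple}
 \widehat T_n=\Big|n^{-1/2}\sum_i\bm x_i\Big|_\infty+o_p(\log^{-1/2}n),\qquad
 \E_\xi\bigg|T_n^*-\Big|n^{-1/2}\sum_i\xi_i\bm x_i\Big|_\infty\bigg|=o_p(\log^{-1/2}n).
\end{equation}

Let $\Psi_n$ be the distribution function of the maximum norm of a centered Gaussian vector with the covariance of $\bm x_1$. By \eqref{eq:rosenthal}, $\E|x_{il}|^a\leq C_as_n^{a-2}$ for integers $a\geq2$. Thus \ref{F3} applies with $d=nJ$ and $B=Cs_nn^{\eta/8}$. Its bound tends to zero, because $B^2=O(n^{1-3\eta/4})$ and $2/q\leq\eta/4$. By \eqref{eq:max2}, the conditional covariance of $n^{-1/2}\sum_i\xi_i\bm x_i$ differs entrywise from that of $\bm x_1$ by $O_p(n^{-\eta/4})$. The bound in \ref{F4} therefore tends to zero in probability. Finally, \ref{F5} shows that $\Psi_n$ is Lipschitz with constant $C\sqrt{\log n}$, so the errors in \eqref{eq:couple} are negligible. This proves \eqref{eq:goal}. Fixed quantiles of $\Psi_n$ are $O(\sqrt{\log n})$, which gives the stated width.
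\end{proof}

\subsection*{Learners satisfying the rate conditions}
The learner in part (i) is essentially that of \citet[Proposition~3]{nlr}. We add the weight condition and the case of rough paths. All fits are given a fixed default value on empty bins.

\begin{proposition}[Bin learners]\label{prop:learn}
Let Assumptions~\ref{ass:id}--\ref{ass:des} hold, with folds as in Assumption~\ref{ass:cf} and $K\geq2$. Suppose that $X\in[0,1]$ has a density in $[1/C,C]$ and that $\pi_0$ is Lipschitz. Let $\widehat\pi_k$ be the treated fraction in each of $\lceil n^{1/3}\rceil$ equal bins, clipped to $[c,1-c]$. Then $a_n=O_p(n^{-1/3})$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $x\mapsto\mu_0(x)$ is Lipschitz in $\cE$ and $\E(\|\Delta Y\|_{\mathcal V}^2\mid X,D=0)\leq C$. Here $\mathcal V=\cH$ if $\cE=\cH$, and $\mathcal V=C^\gamma$ if $\cE=\cC$. The response-linear fit that averages the control changes in each bin satisfies all conditions on the learners in Assumptions~\ref{ass:cf} and~\ref{ass:rate}.
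\item Suppose that each $t_{iT1}$ is independent of $W_i$ and has the diffuse law $\nu$. Let $\E\{Y_T(t)\mid X=x,D=0\}$ be Lipschitz in $(x,t)$ for $T=0,1$, and let the moment conditions in Assumptions~\ref{ass:res} and~\ref{ass:sparse} hold. For each period, average $Z_{iT1}$ over the training controls whose $(X_i,t_{iT1})$ falls in each of $\lceil n^{1/4}\rceil^2$ equal squares. Let $\widehat\mu_k$ be the difference of the two fits. This general fit satisfies all conditions on the learners in Assumptions~\ref{ass:cf} and~\ref{ass:sparse}, for every $m\geq1$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Chernoff's inequality, with probability tending to one every bin contains a number of units, and of controls, of exact order $n^{2/3}$ from each fold. On this event, given the covariates, a bin fraction has bias $O(n^{-1/3})$ and variance $O(n^{-2/3})$. Clipping does not increase its error, so $a_n=O_p(n^{-1/3})$.

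(i) The sum $\sum_{l\in\cI_k}|\lambda_{ki}(X_l)|$ is zero or a ratio of two such counts, so it is bounded. Given the covariates and labels, $\delta_k(x)$ is a bias of norm $O(n^{-1/3})$ plus an average of $N\asymp n^{2/3}$ independent centered curves. The average has mean squared $\cE$ norm $O(1/N)$. This follows from orthogonality in $\cH$, and from symmetrization and \ref{F7} in $\cC$. Hence $\|\delta_k\|_{2,\cE}=O_p(n^{-1/3})$ and $a_nb_{n,\cE}=O_p(n^{-2/3})$. When $\cE=\cC$, Jensen's inequality also gives $\|\delta_k\|_{2,C^\gamma}=O_p(1)$.

(ii) With probability tending to one, the number of training controls in every square has exact order $n^{1/2}$. Apply \ref{F2} to the regression residuals multiplied by the indicators of the squares, with $v\leq Cn^{1/2}$ and $a\leq Cn^{1/8}$. The residual sums are uniformly $O_p(n^{1/4}\sqrt{\log n})$, and the bias is $O(n^{-1/4})$. Thus $\sup_x\|\delta_k(x)\|_\infty=O_p(n^{-1/4}\sqrt{\log n})$, and $\sqrt{n\log n}\,a_nb_{n,\cC}=O_p(n^{-1/12}\log n)$.
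\end{proof}
\end{document}
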